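# Self-Correcting Moniqua: Modulo Quantized Communication with a Wrong A Priori Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Moniqua (Lu and De Sa, 2020) compresses decentralized SGD by sending each parameter modulo a small number. Its analysis depends on every message being unwrapped correctly. We ask what happens when this fails. With a constant modulus, one error can separate the workers permanently. We prove that if the decoder is made symmetric and the modulus at iteration $k$ shrinks like $k^{-a}$, the workers reach consensus from every state on every connected graph, even though messages may be misread forever. The condition is
$$0<a<(1+\lambda_n)/2,$$
where $\lambda_n$ is the smallest eigenvalue of the communication matrix. This range is exact on even rings, hypercubes and complete graphs with uniform weights. Beyond it, the disagreement can grow like $k^{1-a}$. As a consequence, modulo communication attains the leading $\sigma/\sqrt{nK}$ rate of full-precision decentralized SGD with one bit per parameter, no additional memory, no common initialization and no known bound on the gradients.

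## 1 Introduction

In decentralized stochastic gradient descent (D-PSGD), workers alternate between taking gradient steps and averaging their models with their neighbors [2]. Compressing these exchanges usually requires stored estimates of the neighbors' models [3]. Moniqua [1] avoids that storage. If neighboring parameters are known to differ by less than $\theta$, it is enough to send them modulo a number $B\approx 2\theta$. The receiver supplies the high-order part from its own model.

The weak point is the a priori bound $\theta$. It is derived from a common initialization and a uniform bound on the sampled gradients. A poor estimate, one large gradient or a worker restored from an old checkpoint can violate it. The receiver then decodes a value that is off by a multiple of $B$, and nothing in the message reveals the error.

This leads to our question: *Can modulo communication converge when its messages are decoded incorrectly?*

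It can, and the deciding factor is how fast the modulus shrinks. Our contributions are the following.

- We prove that a slowly shrinking modulus restores consensus from any state, with any sufficiently accurate quantizer, biased or not. No error is detected and nothing is resent. (Section 4)
- We deduce the leading convergence rate of D-PSGD for arbitrary initial models, an arbitrary initial modulus and unbounded gradient noise. (Section 4)
- We show that the threshold $(1+\lambda_n)/2$ is exact on standard topologies, and that the guarantee needs $\Omega(\log n)$ bits per transmitted symbol. (Section 5)

**Intuition behind self-correction.** Take two workers that average with weights $1/2$, without gradients or quantization error. One round replaces the gap between them by the nearest multiple $zB_k$ of the modulus. Decoding is correct exactly when $z=0$.

**Lemma 1.** *Let $B_k=k^{-a}$ with $0<a\le1$. If the gap after round $k$ is $zB_k$ and $a|z|<k/2$, then the gap after every later round $l$ is $zB_l$.*

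Indeed, $|zB_l/B_{l+1}-z|\le a|z|/l<1/2$. The workers repeat the same mistake forever, and the shrinking lattice $B_l\mathbb Z$ carries them together. If instead $z\approx k$ and $a>1/2$, the lattice moves too fast. Then $z$ increases by one in each round, and the gap behaves like $k^{1-a}$. On a general graph, we must also control interacting errors that need not cancel around cycles.

## 2 Related Work

**Table 1.** What the convergence guarantees require.

| | Moniqua [1] | SwarmSGD [5] | Zooming [8] | **This paper** |
|---|---|---|---|---|
| Initial states | Identical | Identical | Known bound | **Arbitrary** |
| Out-of-range values | Ruled out | Detected, more bits read | Ruled out | **Misread, undetected** |
| Message length | Fixed | Variable | Fixed | **Fixed** |
| Additional memory | None | Buffers | Neighbor estimates | **None** |

**Quantization with side information.** Yildiz and Scaglione [7] applied coding with side information to consensus. The closest work to ours is Moniqua [1], which proves that $\theta$ is never violated and suggests a hash to detect violations in practice. Davies et al. [4] develop lattice quantization with error detection and retransmission. Nadiradze et al. [5] use it for decentralized SGD under a second-moment bound, conditioning on the absence of decoding failures. Mayekar et al. [6] treat unknown distances between vectors of bounded norm.

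**Consensus with finite alphabets.** The convergence theorem for zooming quantizers [8] takes the initial scale large enough to prevent saturation. Lee et al. [9] allow values outside the quantizer's range if their average lies inside it. Zhu and Chen [10] handle unbounded inputs using ADMM dual variables, up to a consensus error.

**Periodic energies.** The energy in our proof is the cost of Riemannian consensus on a circle [11]. It is classical that a periodic energy can pin a weakly forced gradient flow [12], and Ansini et al. [13] compute a discrete-time pinning threshold for a piecewise quadratic energy in one dimension. We borrow this idea and prove a version for networks with arbitrary time-varying forces. Our divergent trajectories resemble Chirikov's accelerator modes [14].

**How this work improves on prior works.** Earlier guarantees for modulo communication prevent decoding errors or detect them. We know of none that permits persistent undetected errors. We give such a guarantee and determine its limits.

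## 3 Setting and Notation

There are $n\ge2$ workers, which share the iteration counter $k\ge1$. The communication matrix $W$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$. Norms are Euclidean. We write
$$\mathcal L=I-W,\qquad \Pi=I-\tfrac1n\mathbf 1\mathbf 1^\top,\qquad \mu=1-\lambda_2,\qquad a_*=\frac{1+\lambda_n}{2},$$
and $\mathcal L^+$ for the pseudoinverse of $\mathcal L$.

Let $w\in(0,1]$ be the smallest nonzero value of $|\sum_{j\ne i}W_{ij}s_j|$ over all $i$ and all $s\in\{-1,0,1\}^n$. If all edges have the same weight, $w$ is that weight. If the weights are multiples of $1/D$, then $w\ge1/D$.

**Quantizers.** As in [1], $t\bmod 1$ lies in $[-\frac12,\frac12)$, and we assume only that $|\mathcal Q_\delta(t)-t|\le\delta$ on this interval. The quantizer may be biased or random, and it may vary with the worker and the iteration.

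**Symmetric decoding.** Worker $i$ sends $q_i=\mathcal Q_\delta((x_i/B)\bmod1)$. In [1], it unwraps $q_j$ around its exact value $x_i$. Once $\theta$ is violated, this need not preserve the average. For example, if $\mathcal Q_\delta(t)=t+\delta$, two workers at distance $B/2$ each conclude that the other lies below.

We therefore unwrap around the receiver's quantized value. Let $\langle t\rangle$ be $t$ minus its nearest integer, with ties rounded toward zero. Worker $i$ estimates $x_i-x_j$ by $B\langle q_i-q_j\rangle$. Since $\langle\cdot\rangle$ is odd, communication always preserves the average. When $|x_i-x_j|<(\frac12-2\delta)B$, the estimate equals Moniqua's. This is our only change to the update.

**Failure with a constant modulus.** With a common deterministic quantizer, workers whose values differ by multiples of $B$ send identical messages. Communication then does nothing, however far apart they are.

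## 4 Self-Correcting Moniqua

**Algorithm 1** (worker $i$, all operations coordinate-wise). For $k=1,2,\dots$:

1. Compute a stochastic gradient $\tilde{\mathbf g}_{k,i}$ at the local model $\mathbf x_{k,i}\in\mathbb R^d$.
2. Send $\mathbf q_{k,i}=\mathcal Q_\delta((\mathbf x_{k,i}/B_k)\bmod1)$ to the neighbors.
3. Set $\mathbf x_{k+1,i}=\mathbf x_{k,i}-B_k\sum_jW_{ij}\langle\mathbf q_{k,i}-\mathbf q_{k,j}\rangle-\alpha_k\tilde{\mathbf g}_{k,i}$.

Fix one coordinate and collect its values across the workers in $x_k\in\mathbb R^n$. Then
$$x_{k+1,i}=x_{k,i}-B_k\sum_jW_{ij}\langle q_{k,i}-q_{k,j}\rangle-u_{k,i},\tag{1}$$
where $u_k$ contains the gradient steps. Our main theorem is deterministic and treats $u_k$ as adversarial.

**Theorem 1.** *Let $0\le a<a_*$ and*
$$\delta\le\delta_0:=\frac{(a_*-a)\,w\sqrt{a_*^3\mu}}{3072\sqrt n}.$$
*Suppose that $B_k>0$ is non-increasing, $k^aB_k$ is non-decreasing, and $\|\Pi u_k\|\le\delta_0\sqrt n\,B_k$ for all $k\ge k_0$. Then, for every state $x_{k_0}$ and all $k\ge k_0$,*
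$$\|\Pi x_k\|\le C\,T\,B_k,\qquad T=\max\left\{k_0,\ \left(\frac{\|\Pi x_{k_0}\|}{k_0^aB_{k_0}}\right)^{1/(1-a)}\right\}.$$
*The constant $C$ depends only on $W$ and $a$. When $a_*-a$ is bounded below, $C$ is polynomial in $n$, $1/w$ and $1/\mu$.*

Thus the disagreement is $O(B_k)$, as it would be if the a priori bound held. In particular, if $u_k=0$ and $B_k=B_1k^{-a}$ with $0<a<a_*$, every worker converges to the exact initial average.

**Dependence on the initial state.** The exponent $1/(1-a)$ is optimal. Take $u_k=0$, $B_k=k^{-a}$ and a large $R=\|\Pi x_1\|$. Round $k$ moves the state by at most $\sqrt nB_k/2$. So the disagreement is still at least $R/2$ at some $k$ of order $R^{1/(1-a)}$, and at that time $\|\Pi x_k\|/B_k\gtrsim R^{1/(1-a)}$.

We now apply Theorem 1 to minimizing $f=\frac1n\sum_if_i$, under these assumptions.

- **(A1) Smoothness.** Each $\nabla f_i$ is $L$-Lipschitz, and $f\ge f^*$.
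- **(A2) Sampling.** Given the past, the workers' gradient samples are independent and unbiased, with variance at most $\sigma^2$.
- **(A3) Finite moments.** For each $r$, the $r$-th moment of the norm of a gradient sample is bounded uniformly over workers and models.

Assumption (A3) is weaker than the almost-sure gradient bound in [1]. It covers Lipschitz losses with Gaussian noise, and the algorithm does not use its constants. Write $\bar{\mathbf x}_k$ for the average model and $\Delta=f(\bar{\mathbf x}_1)-f^*$.

**Theorem 2.** *Let $0<a<\min\{a_*,\frac12\}$ and $\delta\le\delta_0$. Take $B_k=B_1k^{-a}$ with any $B_1>0$, and step sizes $0\le\alpha_k\le\min\{1/L,A/\sqrt k\}$ for some constant $A$. For arbitrary initial models,*
$$\sum_{k=1}^K\alpha_k\mathbb E\|\nabla f(\bar{\mathbf x}_k)\|^2\le2\Delta+\frac{L\sigma^2}{n}\sum_{k=1}^K\alpha_k^2+C'\sum_{k=1}^K\alpha_kk^{-2a}.$$
*The constant $C'$ is independent of $K$ and depends on the step sizes only through $A$.*

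**Corollary 1.** *If $\sigma>0$ and $\alpha_k=1/(L+\sigma\sqrt{K/n})$ for $k\le K$, then*
$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(\bar{\mathbf x}_k)\|^2\le\frac{(2\Delta+L)\sigma}{\sqrt{nK}}+\frac{2L\Delta}{K}+\frac{C'}{(1-2a)K^{2a}}.$$

**Comparison with D-PSGD.** For $a>1/4$ the last term is of lower order, so the leading rate is that of full-precision D-PSGD. Such an $a$ exists when $\lambda_n>-1/2$, which holds after replacing $W$ by $(I+W)/2$. The transient is longer than with a valid a priori bound: the last term decays more slowly than $1/K$, and $C'$ can be large.

**Bound on the bits.** Since $\mu\ge w/n^2$, a uniform quantizer reaches accuracy $\delta_0$ with
$$P=O\left(\log\frac{n}{w(a_*-a)}\right)$$
bits per symbol. This does not depend on $d$, $K$, the gradients or the initial disagreement.

**One bit per parameter.** Split the coordinates into $P$ nearly equal blocks and communicate one block per iteration, in cyclic order. A block uses modulus $B_s$ on its $s$-th turn, while gradient steps update every coordinate. Each message then has at most $d+P$ bits. Theorem 2 and Corollary 1 still hold, with a different $C'$.

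## 5 Limits of Self-Correction

For a non-constant $v\in\mathbb Z^n$, define
$$\kappa(v)=\max_{W_{ij}>0}|(\mathcal L^+v)_i-(\mathcal L^+v)_j|.$$

**Theorem 3.** *Let $B_k=B_1k^{-a}$ with $0<a\le1$, and suppose $(1-a)\kappa(v)<\frac12$. There are $\delta>0$, an iteration $k_0$ and a nonempty open set of states $x_{k_0}$ from which*
$$\Pi x_k=B_1k^{1-a}\,\Pi v+O(k^{-a}).$$
*This holds for every quantizer $\mathcal Q_\delta$ and all perturbations with $\|\Pi u_k\|\le\delta\sqrt nB_k$.*

Call an exponent $a\ge0$ *self-correcting* if there is a $\delta>0$ with the following property. With $B_k=k^{-a}$ and $u_k=0$, the iteration (1) converges to consensus for every quantizer $\mathcal Q_\delta$, from every state at every starting iteration.

**Corollary 2.** *Let $\bar\lambda$ be the mean of $\lambda_2,\dots,\lambda_n$.*

1. *For every $W$, the set of self-correcting exponents contains $\big(0,\frac{1+\lambda_n}2\big)$ and is contained in $\big(0,\frac{3+\bar\lambda}4\big]$.*
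2. *If $\lambda_n$ has an eigenvector that takes only two values, this set is exactly $\big(0,\frac{1+\lambda_n}2\big)$.*

Part 2 covers complete graphs with uniform weights. It also covers every bipartite graph whose workers have equal self-weights, including even rings, even tori and hypercubes.

**The schedule of Moniqua.** In [1] the modulus is proportional to the step size, so $\alpha_k\propto k^{-1/2}$ corresponds to $a=1/2$. This exponent is self-correcting whenever $W$ is positive definite, and on the graphs of part 2 only then. On an even ring with weights $1/3$ we have $a_*=1/3$, and a single large fault can make the disagreement grow like $\sqrt k$.

The slack matrix $\gamma W+(1-\gamma)I$ raises $a_*$ above $1-\gamma$. Every exponent in $(0,1)$ is therefore attainable on every connected graph.

**Precision.** With a valid a priori bound, Moniqua needs $O(\log\log n)$ bits per symbol on the complete graph. Self-correction needs more, whatever the slack.

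**Theorem 4.** *Let $M\ge3$ be odd, $n=2M$, and $W=\frac\gamma n\mathbf 1\mathbf 1^\top+(1-\gamma)I$ with $0<\gamma\le1$. Let $B_k=k^{-a}$ with $0<a<1$, and quantize to the nearest multiple of $1/M$, with ties rounded up. For every $R>0$, there is a trajectory of (1) with $|u_{k,i}|\le aB_k/k$ on which two workers stay at distance $R$ forever.*

So Theorem 1 fails at $\log_2n-1$ bits per symbol. For the same matrix, with fixed $\gamma$ and $a<a_*$, it holds at $\frac32\log_2n+O(1)$ bits.

## 6 Conclusions

Modulo communication can converge without correct decoding. A modulus that shrinks slowly enough restores consensus from any state, and on standard topologies the smallest eigenvalue of $W$ gives the exact limit on its decay. Our results are theoretical, and the constants are not optimized. The exact threshold on the remaining graphs and the extension to asynchronous gossip are open.

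---

# Supplementary Material

## A Overview

Section B proves Theorem 1. In units of the modulus, the algorithm is gradient descent on a bounded periodic energy, and shrinking the modulus adds an outward force. A speed limit shows that this force eventually becomes small, and a pinning lemma shows that a small force cannot move the state far. Section C proves the results on SGD, and Section D proves the negative results.

## B Self-Correction (Proof of Theorem 1)

### B.1 Notation

Let $e_{k,i}=q_{k,i}-((x_{k,i}/B_k)\bmod1)$ be the quantization error, and put
$$y_k=\Pi(x_k/B_k+e_k),\qquad\epsilon_k=B_k/B_{k+1}-1.$$
The numbers $y_{k,i}-y_{k,j}$ and $q_{k,i}-q_{k,j}$ agree modulo 1. Hence
$$\langle q_{k,i}-q_{k,j}\rangle=y_{k,i}-y_{k,j}-z_{k,ij},$$
where $z_{k,ij}=-z_{k,ji}$ is an integer nearest to $y_{k,i}-y_{k,j}$. This integer is the decoding error.

For an antisymmetric integer array $z$, define
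$$V_z(y)=\frac12\sum_{i<j}W_{ij}(y_i-y_j-z_{ij})^2,\qquad V(y)=\min_zV_z(y).$$
Then $0\le V\le n/16$ and $V(y_k)=V_{z_k}(y_k)$. Let
$$h_k=\nabla V_{z_k}(y_k)=\mathcal Ly_k-b_k,\qquad b_{k,i}=\sum_jW_{ij}z_{k,ij}.$$
Both vectors are orthogonal to $\mathbf 1$, and $\|h_k\|\le\sqrt n/2$. Equation (1) reads $x_{k+1}=x_k-B_kh_k-u_k$. Dividing by $B_{k+1}$ gives
$$s_k:=y_{k+1}-y_k=-h_k+F_k,\qquad F_k=\epsilon_ky_k+p_k,\tag{2}$$
where
$$p_k=\Pi e_{k+1}-(1+\epsilon_k)\Pi(e_k+u_k/B_k)-\epsilon_kh_k.$$

The schedules in Theorems 1 and 3 satisfy $0\le\epsilon_k\le(1+1/k)^a-1\le a/k$. So if $\|\Pi u_k\|\le\delta\sqrt nB_k$, then
$$\|p_k\|\le5\delta\sqrt n+\frac{\sqrt n}{2k}\le6\delta\sqrt n\qquad\text{for }k\ge1/\delta.\tag{3}$$

Finally, set
$$\varphi=\frac{w\sqrt{a_*^3\mu}}{16},\qquad\Gamma=\frac{11\,n^{3/2}}{a_*w^2\sqrt\mu}.$$
Since $\mu\le2(1-a_*)$, we have $a_*\mu\le1$ and $\varphi\le a_*w/16$.

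### B.2 Proof of Theorem 1

We use Lemmas 3 and 4, which are proved in Section B.3. We may take $\delta=\delta_0$. Put
$$c=\frac a{a_*},\qquad\tau=\frac{1-c}2,\qquad m=\left\lceil\frac{32n}{a_*\tau^2\varphi^2}\right\rceil,\qquad k_1=\left\lceil\max\left\{T,\frac m\tau,\frac1{\delta_0},\frac{4\Gamma}\varphi\right\}\right\rceil.$$
By (3) and the choice of $\delta_0$, we have $\|p_k\|\le a_*\tau\varphi/16$ for $k\ge k_1$.

**I. The state grows at most linearly.** For $j\ge k_0$, round $j$ moves $\Pi x_j$ by at most $\sqrt nB_j$. Also $B_j/B_k\le(k/j)^a$ for $j\le k$. Therefore
$$\frac{\|\Pi x_k\|}{B_k}\le T^{1-a}k^a+\sqrt n\sum_{j<k}(k/j)^a\le T^{1-a}k^a+\frac{\sqrt n\,k}{1-a}.$$
With $C_1=3\sqrt n/(1-a)$, this gives
$$\|y_k\|\le C_1\max\{k,T\}\qquad(k\ge k_0).\tag{4}$$

**II. The force becomes small.** Fix $k\ge k_1$. Let $\eta=m/k\le\tau$ and $Y=\max_{0\le l\le m}\|y_{k+l}\|$. For $k\le j<k+m$ we have $\|F_j\|\le aY/k+a_*\tau\varphi/16$. Lemma 3 yields
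$$Y\le\|y_k\|+c\eta Y+\frac{m\tau\varphi}{16}+\sqrt{\frac{mn}{8a_*}}\le\|y_k\|+c\eta Y+\frac{m\tau\varphi}8.$$
Write $\zeta_k=\|y_k\|/k$. Rearranging and dividing by $k$,
$$(1-c\eta)(1+\eta)\,\zeta_{k+m}\le\zeta_k+\eta\tau\varphi/8.$$
Now $(1-c\eta)(1+\eta)=1+2\tau\eta-c\eta^2\ge1+\tau\eta$. Hence
$$(1+\tau\eta)(\zeta_{k+m}-\varphi/8)\le\zeta_k-\varphi/8.$$
Since $1+\tau\eta\ge(1+\eta)^\tau$, the quantity $k^\tau\max\{\zeta_k-\varphi/8,0\}$ is non-increasing along the progression $k_1,k_1+m,k_1+2m,\dots$

By (4), $\zeta_{k_1}\le C_1$. Let $k_2$ be the first term of the progression that is at least $k_1(8C_1/\varphi)^{1/\tau}$. Then $\|y_{k_2}\|\le k_2\varphi/4$.

**III. The state is pinned.** We show by induction that $\|y_k-y_{k_2}\|\le\Gamma$ for all $k\ge k_2$. Suppose this holds at every index $j$ with $k_2\le j<k$. For these indices,
$$\|y_j\|\le\frac{k_2\varphi}4+\Gamma\le\frac{k_2\varphi}2,\qquad\text{so}\qquad\|F_j\|\le\frac\varphi2+\frac\varphi{16}\le\varphi.$$
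Lemma 4 then gives the claim at $k$.

Together with (4), this shows that $\|y_k\|\le C_1k_2$ for all $k\ge k_0$. Thus $\|\Pi x_k\|\le(C_1k_2+\sqrt n)B_k$. Finally, $k_2\le k_1(8C_1/\varphi)^{1/\tau}+m$, which is at most $T$ times a constant of the stated form. ∎

### B.3 Lemmas for Self-Correction

These lemmas hold for $s_k=-h_k+F_k$ with arbitrary forces $F_k\perp\mathbf 1$.

**Lemma 2 (energy).**
$$V(y_{k+1})\le V_{z_k}(y_{k+1})\le V(y_k)+\|F_k\|\|s_k\|-a_*\|s_k\|^2.$$

*Proof.* The first inequality follows from the definition of $V$. Since $V_{z_k}$ is quadratic,
$$V_{z_k}(y_{k+1})=V(y_k)+h_k^\top s_k+\tfrac12s_k^\top\mathcal Ls_k.$$
Substitute $h_k=F_k-s_k$ and use $\frac12\|\mathcal L\|=\frac12(1-\lambda_n)=1-a_*$. ∎

**Lemma 3 (speed limit).** *If $\|F_j\|\le\Phi$ for $k\le j<k+m$, then*
$$\sum_{j=k}^{k+m-1}\|s_j\|\le\frac{m\Phi}{a_*}+\sqrt{\frac{mn}{8a_*}}.$$

*Proof.* Lemma 2 and the inequality $\Phi\|s_j\|\le\frac{\Phi^2}{2a_*}+\frac{a_*}2\|s_j\|^2$ give
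$$\|s_j\|^2\le\frac2{a_*}\big(V(y_j)-V(y_{j+1})\big)+\frac{\Phi^2}{a_*^2}.$$
Summing gives $\sum_j\|s_j\|^2\le n/(8a_*)+m\Phi^2/a_*^2$. Now apply the Cauchy–Schwarz inequality. ∎

**Lemma 4 (pinning).** *If $\|F_j\|\le\varphi$ for $k\le j<l$, then $\|y_l-y_k\|\le\Gamma$, regardless of the length of the interval.*

*Proof.* Call a step $j\in[k,l)$ *long* if $\|s_j\|\ge w/4$, and *short* otherwise. Let $\nu=a_*w^2/64$.

*(i) A long step dissipates energy.* For a long step, $\varphi\le a_*\|s_j\|/2$. By Lemma 2, $V$ decreases by at least $\frac{a_*}2\|s_j\|^2\ge2\nu$. The step has length at most $\sqrt n/2+\varphi\le\sqrt n$.

*(ii) If steps $j$ and $j+1$ are both short, then $b_{j+1}=b_j$.* Step $j$ changes every difference between two entries of $y_j$ by less than 1. So $z_{j+1}-z_j$ has entries in $\{-1,0,1\}$. By the definition of $w$, either $b_{j+1}=b_j$ or $\|b_{j+1}-b_j\|\ge w$. On the other hand, $s_j=F_j-\mathcal Ly_j+b_j$ implies
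$$b_{j+1}-b_j=s_{j+1}-Ws_j-F_{j+1}+F_j.$$
The right side has norm at most $w/2+2\varphi<w$, which proves the claim.

*(iii) A run of short steps gains little energy.* Suppose steps $r,\dots,t-1$ are short. By (ii), they share one vector $b$. Put
$$y^*=\mathcal L^+b,\qquad D(y)=\tfrac12(y-y^*)^\top\mathcal L(y-y^*).$$
For $r\le j<t$, the function $V_{z_j}$ equals $D$ plus a nonnegative constant. Lemma 2 therefore gives
$$D(y_{j+1})-D(y_j)\le\varphi\|s_j\|-a_*\|s_j\|^2.$$
If $D$ increases at step $j$, then $\|s_j\|<\varphi/a_*$, and so $\|h_j\|\le2\varphi/a_*$. Since $D(y_j)=\frac12h_j^\top\mathcal L^+h_j$, in this case
$$D(y_{j+1})\le\frac{2\varphi^2}{a_*^2\mu}+\frac{\varphi^2}{a_*}\le\frac{3\varphi^2}{a_*^2\mu}\le\nu.$$
It follows that $D(y_t)\le\max\{D(y_r),\nu\}$. Hence
$$V(y_t)\le V_{z_r}(y_t)=V(y_r)+D(y_t)-D(y_r)\le V(y_r)+\nu.$$
Moreover, $D(y_r)$ and $D(y_t)$ are both at most $n/16$. So $y_r$ and $y_t$ lie within $\sqrt{n/(8\mu)}$ of $y^*$, and $\|y_t-y_r\|\le\sqrt{n/(2\mu)}$.

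*(iv) Counting.* Let $N$ be the number of long steps. There are at most $N+1$ maximal runs of short steps, so
$$0\le V(y_l)\le\frac n{16}-2\nu N+\nu(N+1).$$
Thus $N+1\le4n/(a_*w^2)+2\le5n/(a_*w^2)$. Adding the displacements and using $\mu\le2$,
$$\|y_l-y_k\|\le(N+1)\left(\sqrt n+\sqrt{\frac n{2\mu}}\right)\le\Gamma.\qquad∎$$

## C Convergence of SGD (Proof of Theorem 2)

**Disagreement.** Fix a coordinate and an exponent $\beta\in(a,\frac12)$. Let $H=\sup_kk^\beta\|u_k\|$. By (A3), for every sufficiently large $r$,
$$\mathbb EH^r\le\sum_kk^{\beta r}\,\mathbb E\|u_k\|^r\lesssim A^r\sum_kk^{-r(1/2-\beta)}<\infty.$$
So all moments of $H$ are finite, uniformly over the admissible step sizes.

On each sample path, the hypothesis of Theorem 1 holds from iteration
$$k_0=1+\left\lceil\big(H/(\delta_0B_1)\big)^{1/(\beta-a)}\right\rceil.$$
That theorem is deterministic, so $k_0$ need not be a stopping time. For $k\le k_0$, equation (1) gives $\|\Pi x_k\|\le\|\Pi x_1\|+k_0(\sqrt nB_1+H)$. Hence $T$ is bounded by a polynomial in $H$, and by Theorem 1 so is $\sup_kk^a\|\Pi x_k\|$. Squaring, taking expectations and summing over the coordinates gives a constant $C_2$ with
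$$\frac1n\sum_i\mathbb E\|\mathbf x_{k,i}-\bar{\mathbf x}_k\|^2\le C_2k^{-2a}.\tag{5}$$

**The one-bit version.** Here a coordinate is communicated at iterations $t_s=t_1+(s-1)P$, where $1\le t_1\le P$. The sequence $x_{t_s}$ obeys (1) with modulus $B_s$ and perturbation $\sum_{t_s\le k<t_{s+1}}u_k$. This perturbation has norm at most $PHs^{-\beta}$. The preceding argument therefore bounds $\sup_ss^a\|\Pi x_{t_s}\|$ by a polynomial in $H$.

Put $t_0=0$. If $t_{s-1}<k\le t_s$, then $x_k$ and $x_{t_s}$ differ only by gradient steps, and $k\le Ps$. Thus
$$k^a\|\Pi x_k\|\le P^as^a\|\Pi x_{t_s}\|+PH,$$
and (5) holds again.

**Descent.** This step is the standard argument of [2]. Communication preserves the average, so $\bar{\mathbf x}_{k+1}=\bar{\mathbf x}_k-\frac{\alpha_k}n\sum_i\tilde{\mathbf g}_{k,i}$. Let $\bar{\mathbf g}_k=\frac1n\sum_i\nabla f_i(\mathbf x_{k,i})$. By (A1), (A2) and $\alpha_k\le1/L$,
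$$\mathbb Ef(\bar{\mathbf x}_{k+1})\le\mathbb Ef(\bar{\mathbf x}_k)-\frac{\alpha_k}2\mathbb E\|\nabla f(\bar{\mathbf x}_k)\|^2+\frac{\alpha_k}2\mathbb E\|\nabla f(\bar{\mathbf x}_k)-\bar{\mathbf g}_k\|^2+\frac{L\sigma^2\alpha_k^2}{2n}.$$
By (A1) and (5), $\mathbb E\|\nabla f(\bar{\mathbf x}_k)-\bar{\mathbf g}_k\|^2\le L^2C_2k^{-2a}$. Summing over $k$ proves the theorem with $C'=L^2C_2$. ∎

**Proof of Corollary 1.** Set $\alpha_k=0$ for $k>K$. The step sizes are admissible with $A=\sqrt n/\sigma$, which does not depend on $K$. Divide the bound of Theorem 2 by $\alpha_1K$, and use $\sum_{k\le K}k^{-2a}\le K^{1-2a}/(1-2a)$. ∎

## D Why Self-Correction Fails

### D.1 Proof of Theorem 3

Let $\psi=\mathcal L^+v$, $\rho=\max\{|\lambda_2|,|\lambda_n|\}<1$ and $\chi=\frac13\big(\frac12-(1-a)\kappa(v)\big)>0$. Define $r_k\perp\mathbf 1$ by
$$y_k=k\,\Pi v-(1-a)\psi+r_k.$$
Suppose $\|r_k\|\le\chi$. On every edge,
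$$|y_{k,i}-y_{k,j}-k(v_i-v_j)|\le(1-a)\kappa(v)+2\chi<\tfrac12.$$
Therefore $z_{k,ij}=k(v_i-v_j)$ on edges, and $h_k=-(1-a)\Pi v+\mathcal Lr_k$. Substituting into (2),
$$r_{k+1}=Wr_k+(k\epsilon_k-a)\Pi v+\epsilon_k\big(r_k-(1-a)\psi\big)+p_k.$$
The two middle terms are $O(1/k)$. Take $\delta=(1-\rho)\chi/(12\sqrt n)$. By (3), for all $k$ beyond a sufficiently large $k_0$,
$$\|r_{k+1}\|\le\rho\chi+O(1/k)+\tfrac12(1-\rho)\chi\le\chi.$$
The induction starts from every state in the open set
$$\big\|\Pi x_{k_0}/B_{k_0}-k_0\Pi v+(1-a)\psi\big\|<\chi/2,$$
because $\|e_{k_0}\|\le\chi/2$. Thus $\Pi x_k/B_k=k\,\Pi v+O(1)$. ∎

### D.2 Proof of Corollary 2

Theorem 1 shows that every $a\in(0,a_*)$ is self-correcting. The exponent $a=0$ fails by Section 3. Every $a>1$ fails because $\sum_kB_k<\infty$ bounds the total movement.

**Part 1.** For an edge $ij$, let $v=\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$. The vector $\mathcal L^+v$ is harmonic away from $i$ and $j$. By the maximum principle, all its entries lie between those at $j$ and $i$. Hence $\kappa(v)\le R_{ij}:=v^\top\mathcal L^+v$.

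We have Foster's identity
$$\sum_{i<j}W_{ij}R_{ij}=\operatorname{tr}(\mathcal L\mathcal L^+)=n-1,$$
while $\sum_{i<j}W_{ij}=\frac12\operatorname{tr}\mathcal L=\frac12(n-1)(1-\bar\lambda)$. So some edge has $R_{ij}\le2/(1-\bar\lambda)$. Theorem 3 then excludes $(3+\bar\lambda)/4<a\le1$.

**Part 2.** A two-valued eigenvector for $\lambda_n$ is a multiple of $\Pi\mathbf 1_S$ for some set $S$. For $v=\mathbf 1_S$,
$$\kappa(v)=\frac1{1-\lambda_n}=\frac1{2(1-a_*)}.$$
So Theorem 3 excludes $a_*<a\le1$.

It remains to exclude $a=a_*$, where $\lambda_n=2a-1$. We use the identity quantizer, which is admissible for every $\delta$. Suppose
$$y_k=\big(k+\tfrac12+t_k\big)\Pi\mathbf 1_S,\qquad0<t_k<1.$$
The decoding error is $k+1$ on edges leaving $S$, and zero on edges within either side. Hence
$$y_{k+1}=(1+\epsilon_k)\Big(k+1+\lambda_n\big(t_k-\tfrac12\big)\Big)\Pi\mathbf 1_S.$$
Expanding $\epsilon_k=a/k-a(1-a)/(2k^2)+O(k^{-3})$ gives
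$$t_{k+1}=(1+\epsilon_k)\lambda_nt_k+\frac{a(1-a/2)}k+O(k^{-2}).$$

Write $t_k=c_0/k+\omega_k$ with $c_0=a(1-a/2)/(1-\lambda_n)>0$. There are constants $\rho'<1$ and $c_1$ such that, for large $k$,
$$|\omega_{k+1}|\le\rho'|\omega_k|+c_1k^{-2}.$$
Start with $\omega_{k_0}=0$ at a large $k_0$. By induction, $|\omega_k|\le2c_1/((1-\rho')k^2)$, so $0<t_k<1$ for all $k\ge k_0$. The disagreement therefore grows like $k^{1-a}$. ∎

### D.3 Proof of Theorem 4

For $1\le i\le M$, set
$$x_{k,i}=\frac iMB_k,\qquad x_{k,M+i}=R+\frac iMB_k,\qquad u_{k,i}=u_{k,M+i}=\frac iM(B_k-B_{k+1}).$$
In each half of the workers, the values $x_{k,i}/B_k$ form a coset of $\frac1M\mathbb Z$ modulo 1. So each of the $M$ symbols is sent exactly twice in every round. Since $M$ is odd, every worker computes
$$\sum_j\langle q_{k,i}-q_{k,j}\rangle=2\sum_{l=-(M-1)/2}^{(M-1)/2}\frac lM=0.$$
The communication term vanishes, and the displayed sequence satisfies (1). Its perturbations obey $0\le u_{k,i}\le B_k-B_{k+1}\le aB_k/k$. Workers $i$ and $M+i$ remain at distance $R$. ∎
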